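\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}

\title{The inverse problem for occupation times of random walks,\\ with L\'evy applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}{\small
\noindent{\bf Abstract}\:\:
Let $\alpha(t)$ be the time up to $t$ that a non-monotone random walk or L\'evy process spends in $(-\infty,0]$. The one-dimensional laws of $\alpha(\cdot)$ are known to be largely insensitive to the increment distribution. We show that, if the mean of the increments exists (it may be infinite), then the law of the process $\alpha(\cdot)$ determines the increment distribution up to a scale factor, with exactly one family of exceptions: a lattice model and the model obtained from it by Erlang's method of stages. Without any moment condition, we prove uniqueness up to scale among symmetric laws with a density, and among laws with a density that is ultimately nonincreasing. Among centered non-arithmetic laws, a single trajectory of $\alpha(\cdot)$, with unknown starting point, identifies the increment distribution up to scale, provided neither its positive nor its negative part is an Erlang mixture.
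}\end{quotation}

\section{Introduction}

Let $X(\cdot)$ be a L\'evy process and $(S_n)_{n\ge0}$ a random walk, both started at $0$. Their occupation times of the negative half-line are
\begin{equation}\label{alpha}
\alpha(t)=\int_0^t 1_{\{X(s)\le 0\}}\,\dd s,\qquad \alpha(n)=\sum_{k=1}^n 1_{\{S_k\le0\}}.
\end{equation}
The path of $\alpha(\cdot)$ records the lengths of the alternating sojourns below and above the threshold, and contains no measurement of distance. Starreveld, Bekker and Mandjes \cite{SBM}, extending work of Tak\'acs \cite{Tak}, reduce a storage process to such a sequence of sojourns and compute the law of its occupation time from the input. We ask the converse question, for processes without reflection: how much of the input can be recovered from the sojourns?

Multiplication by a positive constant leaves $\alpha(\cdot)$ unchanged, so the scale is lost. Within the spectrally positive class nothing else is lost, since the transform in \cite[Cor.~3.1]{SBM} gives the inverse Laplace exponent up to a constant. With two-sided jumps the classical theory suggests the opposite answer. By Sparre Andersen's theorem \cite{SA}, the law of $\alpha(n)$ is the same for all symmetric continuous step distributions. We show that this insensitivity disappears when $\alpha(\cdot)$ is viewed as a process.

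\paragraph{Scope \& contributions}
All processes are assumed to be non-monotone. We prove three results.
\begin{itemize}
\item[$\circ$] For a walk whose mean exists in $[-\infty,\infty]$, we find all walks with the same occupation time process (Theorem~\ref{thm:mean}). Apart from rescaling, the only ambiguity is the passage between an amount of work and a number of memoryless stages. Consequently, if visits to $0$ are observed as well, the signs of such a walk determine it up to scale without exception.
\item[$\circ$] Without moment conditions, we prove uniqueness up to scale within two classes: symmetric laws with a density, and non-arithmetic laws whose right tail has a nonincreasing density (Theorem~\ref{thm:heavy}). These include all absolutely continuous laws to which Sparre Andersen's arcsine law applies, and all absolutely continuous unimodal laws.
\item[$\circ$] Among centered non-arithmetic walks, one infinite sequence of signs suffices, even if the starting point is unknown, apart from an explicit exceptional relation between Erlang mixtures (Theorem~\ref{thm:path}).
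\end{itemize}
Theorem~\ref{thm:levy} gives the counterparts for L\'evy processes. We do not settle the problem for random walks that have no mean and lie outside the two classes above.

The main difficulty is to construct a length scale from signs. Baxter's identity shows that the law of the signs determines the total mass of every measure built from the step law by convolutions and restrictions to half-lines. Overshoot distributions are of this kind, and by the renewal theorem they yield approximations to Lebesgue measure. The convolution resolvents of these approximations can be controlled because their distribution functions are availability functions of alternating renewal processes. In the limit they produce Laplace transforms.

\paragraph{Relation to existing literature}
The one-dimensional laws of $\alpha(\cdot)$ are well understood; see \cite{SA,GS,ADP}. The closest inverse result is due to Kwa\'snicki \cite{Kwa}. Answering a question of Chaumont and Doney \cite{CD}, he showed that a walk taking positive values is determined by the laws of $\max(S_n,0)$, $n\ge1$. See \cite{DSTW} for a related uniqueness theorem on Wiener--Hopf factors, and \cite{RBM,NMR} for the estimation of a L\'evy input from workload observations. In all these problems the data include positions. Here they do not, and we use Kwa\'snicki's theorem as the last step, once positions on one half-line have been recovered.

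The algebraic identity that we start from is Baxter's \cite{Bax}. The shuffle argument in Lemma~\ref{lem:alg} is standard in the theory of Baxter algebras \cite{Car}; see \cite{Kin} for their role in queueing. The correspondence between work and stages goes back to Erlang and underlies Kendall's embedded chains \cite{Ken}. What is new is that, for walks with a mean, it is the only obstruction. Availability functions are treated in \cite[Prop.~3.2]{SBM}.

\paragraph{Organization}
Section~\ref{sec:model} fixes notation and describes the method of stages. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:tools} develops the tools, and Sections~\ref{sec:mean}--\ref{sec:levy} prove the four theorems in turn. Two lemmas are proved in the appendix.

\section{Model and Examples}\label{sec:model}

\subsection{Model description}

We compare two random walks $S$ and $S'$, started at $0$, with step laws $\mu$ and $\mu'$. Throughout, \emph{both step laws give positive mass to $(0,\infty)$ and to $(-\infty,0)$}. A prime always refers to the second walk. We write $\alpha\eqd\alpha'$ if the two occupation time processes have the same law. Equivalently, the sequences $(1_{\{S_n>0\}})_n$ and $(1_{\{S'_n>0\}})_n$ have the same law. To \emph{rescale} a walk is to multiply it by a positive constant.

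Put $\Gamma_d=d\Z$ for $d>0$, and $\Gamma_0=\R$. A law has \emph{span} $d$ if its support generates the closed group $\Gamma_d$, and it is \emph{non-arithmetic} if $d=0$.

For a finite signed measure $\nu$, let $\nu_+$ and $\nu_-$ be its restrictions to $(0,\infty)$ and $(-\infty,0]$. We write $\nu^n$ for its $n$-th convolution power and $\|\nu\|$ for its total variation norm. Further, $\delta$ is the unit mass at $0$, and $x^\pm=\max(\pm x,0)$.

\subsection{The method of stages}\label{sec:stages}

Fix $d>d'\ge0$. Let $T_k$ be the sum of $k$ independent \emph{stages} of mean $d$. The stages are exponential if $d'=0$, and geometric on $\{d',2d',\ldots\}$ if $d'>0$. Let $N(z)=\max\{k:T_k\le z\}$. Define two Markov kernels:
\[
\mathsf T:\ kd\mapsto T_k\quad(k\ge1),\qquad\qquad \mathsf N:\ -z\mapsto -d\,N(z)\quad(z\in\Gamma_{d'},\ z\ge0).
\]
A pair $(\nu,\nu')$ of finite positive measures, carried by $\Gamma_d$ and $\Gamma_{d'}$ respectively, is called \emph{linked} if
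\begin{equation}\label{linked}
\nu'_+=\mathsf T\nu_+\qquad\text{and}\qquad \nu_-=\mathsf N\nu'_-.
\end{equation}
Thus an upward step of the second walk consists of as many stages as the first walk prescribes. A downward step of the first walk counts the stages that are completed during the downward step of the second.

For example, the law with density $\frac12e^{-|x|}$ is linked with the law that has mass $\frac12$ at $1$ and mass $2^{-k-2}$ at $-k$, $k\ge0$.

\begin{lemma}\label{lem:stages}
For fixed $d>d'$, the linked pairs are closed under componentwise convolution and under restriction to $(0,\infty)$ or $(-\infty,0]$. The two members of a linked pair have the same mass. In particular, linked step laws give $\alpha\eqd\alpha'$.
\end{lemma}

Set $e_d(x,\lambda)=(1-\lambda d)^{-x/d}$ for $d>0$, and $e_0(x,\lambda)=e^{\lambda x}$. Since $N(z)$ is Poisson or binomial, a direct computation gives, for $0<\lambda<1/d$,
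\begin{equation}\label{transforms}
\int e_d(\cdot,\lambda)\,\dd(\mathsf N\nu'_-)=\int e_{d'}(\cdot,\lambda)\,\dd\nu'_-,\qquad
\int e_{d'}(\cdot,-\lambda)\,\dd(\mathsf T\nu_+)=\int e_{d}(\cdot,-\lambda)\,\dd\nu_+.
\end{equation}
These integrals are Laplace transforms in a different parametrization. Hence $\mathsf N$ and $\mathsf T$ are injective.

By an \emph{Erlang mixture} we mean the law of $T_K$, where the stages are exponential with a common mean and $K\in\{0,1,\ldots\}$ is independent of them.

\section{Overview of results}\label{sec:results}

\subsection{Walks with a mean}

The first theorem imposes a condition on only one of the two walks, and on only one of its tails.

\begin{theorem}\label{thm:mean}
Assume that $\E S_1^+<\infty$ or $\E S_1^-<\infty$. Then $\alpha\eqd\alpha'$ if and only if, after rescaling $S'$, either $\mu=\mu'$ or one of the pairs $(\mu,\mu')$ and $(\mu',\mu)$ is linked.
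\end{theorem}

\begin{corollary}\label{cor:mean}
Assume that $\E S_1^+<\infty$ or $\E S_1^-<\infty$. Each of the following conditions implies that $S'$ is, in law, a rescaling of $S$:
\begin{itemize}
\item[(i)] $\alpha\eqd\alpha'$, and both walks are non-arithmetic;
\item[(ii)] the $\{-1,0,1\}$-valued sequences $({\rm sgn}\,S_n)_n$ and $({\rm sgn}\,S'_n)_n$ have the same law.
\end{itemize}
\end{corollary}

Indeed, if $(\mu,\mu')$ is linked, then $\mu$ is arithmetic. Moreover $\mu\{0\}>\mu'\{0\}$, because $N(0)=0$ and $\Pb(N(z)=0)>0$ for all $z$.

\subsection{Walks without moment conditions}

\begin{theorem}\label{thm:heavy}
Let $\alpha\eqd\alpha'$, and assume one of the following:
\begin{itemize}
\item[(i)] $\mu$ and $\mu'$ are both symmetric and absolutely continuous;
\item[(ii)] $\mu$ and $\mu'$ are both non-arithmetic, and both have a nonincreasing density on some half-line $[K,\infty)$.
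\end{itemize}
Then $S'$ is, in law, a rescaling of $S$.
\end{theorem}

Unlike Theorem~\ref{thm:mean}, this result requires both walks to belong to the stated class.

\subsection{A single trajectory}

Learning the law of $\alpha(\cdot)$ takes repeated runs started exactly at the threshold. We next suppose that only one run is available, with an unknown starting point.

For $c>0$ and $y\ge0$, let $\mathsf K_cy$ be the sum of a Poisson$(y/c)$ number of independent exponential variables of mean $c$, and let $\mathsf K_0y=y$. Thus
\begin{equation}\label{Kc}
\E e^{-\lambda\mathsf K_cy}=\exp\Big(-\frac{\lambda y}{1+c\lambda}\Big).
\end{equation}
When $\mathsf K_c$ is applied to a random variable, the auxiliary randomness is independent of everything else.

\begin{theorem}\label{thm:path}
Let $S$ and $S'$ be non-arithmetic with mean zero. Suppose that, for some $x,x'\in\R$, the laws of $(1_{\{x+S_n\le0\}})_n$ and $(1_{\{x'+S'_n\le0\}})_n$ are not mutually singular. Then, after rescaling and possibly interchanging the walks, there is a $c\ge0$ such that
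\begin{equation}\label{exchange}
S_n^+\eqd\mathsf K_c\,(S_n')^+\qquad\text{and}\qquad (S_n')^-\eqd\mathsf K_c\,S_n^-,\qquad n\ge1.
\end{equation}
In particular, if neither $S_1^+$ nor $S_1^-$ is an Erlang mixture, then $S'$ is, in law, a rescaling of $S$.
\end{theorem}

The last condition holds, for instance, for bounded, discrete or Gaussian steps. The statistics that separate the walks are the ratios in \eqref{ratio} below.

\subsection{L\'evy processes}

We call a L\'evy process non-arithmetic if it is not confined to a lattice $d\Z$.

\begin{theorem}\label{thm:levy}
Let $X(\cdot)$ and $X'(\cdot)$ be non-monotone L\'evy processes.
\begin{itemize}
\item[(i)] Assume that $\E X(1)^+<\infty$ or $\E X(1)^-<\infty$. Then $\alpha\eqd\alpha'$ if and only if, after rescaling and possibly interchanging the processes, either $X\eqd X'$, or there are $d>d'$ for which the laws of $X(t)$ and $X'(t)$ are linked for all $t>0$. The second alternative is impossible if both processes are non-arithmetic.
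\item[(ii)] Assume that $X(1)$ and $X'(1)$ have densities that are both symmetric, or both ultimately nonincreasing. If $\alpha\eqd\alpha'$, then $X'$ is, in law, a rescaling of $X$.
\item[(iii)] Assume that both processes are non-arithmetic with mean zero, and that the laws of the occupation time processes of $x+X(\cdot)$ and $x'+X'(\cdot)$ are not mutually singular for some $x,x'$. Then the conclusions of Theorem~\ref{thm:path} hold with $X(t)$ and $X'(t)$, $t>0$, in place of $S_n$ and $S_n'$.
\end{itemize}
\end{theorem}

Part (i) applies to every non-monotone spectrally positive process, in particular to the net input processes of \cite{SBM}, and it compares such a process with all other L\'evy processes. Part (ii) applies to any two non-monotone stable or self-decomposable processes, since their laws are absolutely continuous and unimodal \cite[Thms.~27.13 and 53.1]{Sato}.

\begin{remark}
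The exceptional cases do occur. Let $X(\cdot)$ be the net input of an M/M/1 queue, with arrival rate $r$, jumps of mean $1$ and drift $-1$. Its upward part is linked with a Poisson process of rate $r$, and its drift is linked with minus a Poisson process of rate $1$. By Lemma~\ref{lem:stages}, $X(\cdot)$ has the same occupation time process as the difference of these Poisson processes.

For $r=1$ it follows that all sojourns of $X(\cdot)$, above and below $0$, are independent with a common law, which has a positive density. Apart from the first one, the sojourns of $-1-X(\cdot)$ are independent with the same law. Hence the two occupation time processes do not have mutually singular laws, although $-X$ is not a rescaling of $X$.
\end{remark}

\section{Tools}\label{sec:tools}

We use two known theorems repeatedly.

\paragraph{Kwa\'snicki's theorem \cite[Thm.~1]{Kwa}}
Let $\nu$ and $\nu'$ be probability measures that charge $(0,\infty)$. If $\nu^n$ and $\nu'^{\,n}$ agree on $(0,\infty)$ for all $n\ge1$, then $\nu=\nu'$. By reflection, the same holds for $(-\infty,0)$.

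\paragraph{The renewal theorem \cite[Ch.~XI]{Fel}}
Let $f\ne\delta$ be a law on $[0,\infty)$ with span $d$ and mean $m\le\infty$. Let $H$ be $(0,\infty)$ or $[0,\infty)$. Let $\sigma$ be the restriction to $H$ of Lebesgue measure if $d=0$, and of $d$ times counting measure on $d\Z$ if $d>0$. Start a walk with step law $f$ at $-z\in\Gamma_d$. As $z\to\infty$, the law of its first position in $H$ converges weakly to $m^{-1}\sigma*(\delta-f)$ if $m<\infty$, and vaguely to $0$ if $m=\infty$.

\subsection{Two algebras}

Let $\Pi_+\nu$ and $\Pi_-\nu$ be the images of $\nu$ under $x\mapsto x^+$ and $x\mapsto-x^-$. Both $R\nu=\nu_+$ and $R\nu=\Pi_+\nu$ satisfy Baxter's identity
\begin{equation}\label{baxter}
Ra*Rb=R\,(Ra*b+a*Rb-a*b).
\end{equation}
It suffices to check this for point masses, by distinguishing their signs.

A \emph{word} of length $r\ge0$ is an expression
\[
W=R\big(\mu^{k_1}*R(\mu^{k_2}*\cdots*R\mu^{k_r})\big),\qquad k_1,\ldots,k_r\ge1,
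\]
with $W=\delta$ if $r=0$. Let $W'$ be the same expression in $\mu'$. Consider the linear span of all pairs $(\mu^k*W,\mu'^{\,k}*W')$ with $k\ge0$. We denote it by $\B$ when $R\nu=\nu_+$, and by $\M$ when $R=\Pi_+$. Operations on pairs are componentwise.

\begin{lemma}\label{lem:alg}
The spaces $\B$ and $\M$, and their closures $\overline\B$ and $\overline\M$ in total variation, are closed under convolution and under their respective operators $R$. If $\alpha\eqd\alpha'$, then
\begin{equation}\label{mass}
b(0,\infty)=b'(0,\infty)\quad\text{and}\quad b(-\infty,0]=b'(-\infty,0]\qquad\text{for all }(b,b')\in\overline\B.
\end{equation}
\end{lemma}

\begin{proof}
Closure under $R$ is clear, as $R^2=R$ and $R\delta\in\{0,\delta\}$. For words $W_1=R(\mu^j*V_1)$ and $W_2=R(\mu^k*V_2)$, identity \eqref{baxter} gives
\[
W_1*W_2=R\big(\mu^k*W_1*V_2+\mu^j*V_1*W_2-\mu^{j+k}*V_1*V_2\big).
\]
By induction on the total length, $W_1*W_2$ is a linear combination of words, with coefficients that do not depend on $\mu$. This proves closure under convolution. Both operations are continuous in total variation.

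For $R\nu=\nu_+$, the mass of $\mu^k*W$ is the probability that $S$ is positive at finitely many prescribed times. So if $\alpha\eqd\alpha'$, the two members of any pair in $\overline\B$ have the same mass. Applying this to $(b,b')$ and $(b_+,b'_+)$ gives \eqref{mass}.
\end{proof}

\subsection{From convolution powers to Laplace transforms}

For a locally finite positive measure $\sigma$ on $[0,\infty)$, put $u_\lambda(z)=(\delta+\lambda\sigma)^{-1}[0,z]$, where the convolution inverse is taken among locally finite signed measures on $[0,\infty)$. Laplace transforms give the following three cases, in which $c\ge0$ and $0<\lambda<1/d$:
\begin{equation}\label{table}
\begin{array}{ll}
\sigma=\dd x+c\,\delta: & u_\lambda(z)=(1+c\lambda)^{-1}e^{-\lambda z/(1+c\lambda)},\\[1mm]
\sigma=d\sum_{j\ge1}\delta_{jd}: & u_\lambda(jd)=(1-\lambda d)^{j},\\[1mm]
\sigma=d\sum_{j\ge0}\delta_{jd}: & u_\lambda(jd)=(1+\lambda d)^{-j-1}.
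\end{array}
\end{equation}
In the first case we put $d=0$, so that every $\lambda>0$ is allowed.

Call a finite signed measure $G$ on $[0,\infty)$ \emph{$\Lambda$-admissible} if, for every $\lambda\in[0,\Lambda]$, the measure $\delta+\lambda G$ has a convolution inverse $b$ among \emph{finite} signed measures on $[0,\infty)$, and $|b[0,z]|\le2$ for all $z$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:adm}
\begin{itemize}
\item[(i)] Let $\sigma$ be as in \eqref{table}, and let $h$ be a law on $\Gamma_d\cap[0,\infty)$ with finite mean. Then $\sigma*(\delta-h)$ is $\Lambda$-admissible for every $\Lambda<1/d$.
\item[(ii)] Given $K,\Lambda<\infty$, there is an $\varepsilon>0$ with the following property. If $w:[0,\infty)\to[0,1]$ is nonincreasing and integrable, and $\eta$ is a signed measure on $[0,K]$ with $\|\eta\|\le\varepsilon$, then $w(x)\,\dd x+\eta$ is $\Lambda$-admissible.
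\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ruler}
Let $G_k$ and $G'_k$ be $\Lambda$-admissible, and suppose that they converge in total variation on compact sets to locally finite positive measures $\sigma$ and $\sigma'$. Let $\rho$ and $\rho'$ be finite measures on $[0,\infty)$ such that
\begin{equation}\label{powers}
\int G_k^{\,j}[0,z]\,\rho(\dd z)=\int (G'_k)^j[0,z]\,\rho'(\dd z)\qquad\text{for all }j\ge0\text{ and all }k.
\end{equation}
Then $\int u_\lambda\,\dd\rho=\int u'_\lambda\,\dd\rho'$ for $0<\lambda\le\Lambda$. The same holds if $[0,z]$ is replaced by $[0,z)$ in \eqref{powers} and in the definition of $u_\lambda$ and $u'_\lambda$.
\end{lemma}

\begin{proof}
The inverse $b_{k,\lambda}=(\delta+\lambda G_k)^{-1}$ is analytic in $\lambda$ near $[0,\Lambda]$, with values in the Banach algebra of finite measures. For small $\lambda$ it equals $\sum_j(-\lambda)^jG_k^{\,j}$. Hence \eqref{powers} gives
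\[
\int b_{k,\lambda}[0,z]\,\rho(\dd z)=\int b'_{k,\lambda}[0,z]\,\rho'(\dd z),
\]
first for small $\lambda$ and then for all $\lambda\in[0,\Lambda]$. Measures on $[0,z]$ form a Banach algebra under truncated convolution, and inversion is continuous there. So $b_{k,\lambda}\to(\delta+\lambda\sigma)^{-1}$ in total variation on $[0,z]$, and likewise for $b'_{k,\lambda}$. The integrands are bounded by $2$, and dominated convergence finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}\label{sec:mean}

Sufficiency is contained in Lemma~\ref{lem:stages}. Suppose that $\alpha\eqd\alpha'$.

If $\E S_1^+<\infty$, put $H=(0,\infty)$. Otherwise, replace both walks by their negatives in Steps 1 and 2, reflect the measures in $\overline\B$ accordingly, and put $H=[0,\infty)$. In both cases we now have $\E S_1^+<\infty$. The algebra $\overline\B$ is closed under restriction to $H$ and to $H^{\rm c}$, and the two members of each pair have equal masses on these sets.

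\paragraph{Step 1: overshoots.}
Normalize $\sum_{n\ge1}2^{-n}\mu^n|_H$ and $\mu|_{H^{\rm c}}$ to probability measures $f$ and $g$. The normalizing constants are the same for both walks, so $(f,f')$ and $(g,g')$ belong to $\overline\B$. The mean $m$ of $f$ is finite, because $\E S_n^+\le n\,\E S_1^+$.

The law $f$ has the same span as $\mu$. Indeed, fix $y>0$ in the support of $\mu$. For any $x$ in that support, both $x+ky$ and $ky$ lie in the support of $f$ when $k$ is large. The same argument applies to $f'$ and $\mu'$.

Start a walk with step law $f$ from the distribution $g^n$. Its first position in $H$ has law
\[
o_n=\sum_{k\ge0}\big(f*(f^k*g^n)|_{H^{\rm c}}\big)\big|_H .
\]
The series converges in total variation, so $(o_n,o'_n)\in\overline\B$. The starting point tends to $-\infty$ in probability. By the renewal theorem, $o_n$ converges weakly to $o=m^{-1}\sigma*(\delta-f)$.

Suppose that $f'$ had infinite mean. Then $(o'_n*g'^{\,j})(H^{\rm c})\to0$ as $n\to\infty$, for every $j$. On the other hand,
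\[
\liminf_{n\to\infty}\,(o_n*g^j)(H^{\rm c})\ge(o*g^j)(-\infty,0)>0
\]
for large $j$. This contradicts the equality of masses. So $f'$ has a finite mean, and we rescale $S'$ to make it equal to $m$. Let $d$ and $d'$ be the spans of $\mu$ and $\mu'$ after this rescaling. Then $o'_n$ converges weakly to $m^{-1}\sigma'*(\delta-f')$.

\paragraph{Step 2: transforms on the opposite half-line.}
Fix $r\ge1$, and let $\rho$ be the image of $\mu^r|_{H^{\rm c}}$ under $x\mapsto-x$. If $b$ is carried by $[0,\infty)$, then
\[
\big(b*\mu^r|_{H^{\rm c}}\big)(H^{\rm c})=\int b[0,z]\,\rho(\dd z),
\]
with $[0,z)$ in place of $[0,z]$ when $H=[0,\infty)$. With that convention,
\begin{equation}\label{test}
\int b[0,z]\,\rho(\dd z)=\int b'[0,z]\,\rho'(\dd z)\qquad\text{for all }(b,b')\in\overline\B\text{ carried by }[0,\infty).
\end{equation}
Apply this to the $j$-th convolution power of $m\,o_n*\sum_{i=0}^{k-1}f^i$, and let $n\to\infty$. The weak limit of this power is $G_k^{\,j}$, where
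\[
G_k=m\,o*\sum_{i=0}^{k-1}f^i=\sigma*(\delta-f^k).
\]
Each side of \eqref{test} is the integral of a bounded monotone function. For $j\ge1$, either the limit measure has no atoms or all the measures lie on a fixed lattice. So we may pass to the limit, and we obtain \eqref{powers}.

We have $G_k\to\sigma$ and $G'_k\to\sigma'$ in total variation on compact sets. Lemmas~\ref{lem:adm}(i) and \ref{lem:ruler} therefore apply. Insert \eqref{table} and return to the original orientation. For all $r\ge1$ and all small $\lambda>0$ we get
\begin{align}
\E\big[e_d(S_r,\lambda);S_r\le0\big]&=\E\big[e_{d'}(S'_r,\lambda);S'_r\le0\big]&&\text{if }H=(0,\infty),\label{caseA}\\
\E\big[e_d(S_r,-\lambda);S_r>0\big]&=\E\big[e_{d'}(S'_r,-\lambda);S'_r>0\big]&&\text{if }H=[0,\infty).\label{caseB}
\end{align}

\paragraph{Step 3: conclusion.}
If $d=d'$, then $\mu^r$ and $\mu'^{\,r}$ agree on a half-line for all $r$, and Kwa\'snicki's theorem gives $\mu=\mu'$. Otherwise we may assume $d>d'$, since \eqref{caseA} and \eqref{caseB} are symmetric in the two walks.

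Suppose that \eqref{caseA} holds. By \eqref{transforms} it says that $(\mu^r)_-=\mathsf N(\mu'^{\,r})_-$ for all $r$. The case $r=1$ shows that $\nu=\mu'_-+\mathsf T\mu_+$ is a probability measure and that $(\mu,\nu)$ is linked. By Lemma~\ref{lem:stages},
\[
\mathsf N(\nu^r)_-=(\mu^r)_-=\mathsf N(\mu'^{\,r})_- .
\]
As $\mathsf N$ is injective, Kwa\'snicki's theorem gives $\nu=\mu'$. Hence $(\mu,\mu')$ is linked.

Suppose that \eqref{caseB} holds. It says that $(\mu'^{\,r})_+=\mathsf T(\mu^r)_+$ for all $r$. With $\nu=\mathsf N\mu'_-+\mu_+$, the pair $(\nu,\mu')$ is linked. So $\mathsf T(\nu^r)_+=(\mu'^{\,r})_+=\mathsf T(\mu^r)_+$, and $\nu=\mu$ follows in the same way. Again $(\mu,\mu')$ is linked. \qed

\section{Proof of Theorem \ref{thm:heavy}}\label{sec:heavy}

\subsection{Symmetric laws}

In this subsection $\hat\nu(\xi)=\int e^{i\xi x}\nu(\dd x)$. We work in the Banach algebra $\mathbb C\delta+L^1(\R)$. By Wiener's theorem, the spectrum of an element is the range of its transform on $\R\cup\{\infty\}$. If $\nu\in L^1$ and $\hat\nu$ has compact support not containing $\xi$, then Fourier inversion and the Riemann--Lebesgue lemma give
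\begin{equation}\label{cauchy}
\widehat{\nu_+}(\xi)=\frac1{2\pi i}\int\frac{\hat\nu(\zeta)}{\zeta-\xi}\,\dd\zeta .
\end{equation}
Put $\phi=\hat\mu^2$. This function takes values in $[0,1]$, equals $1$ only at $0$, and vanishes at infinity.

Enumerate the spanning pairs of $\B$ as $(b_i,b'_i)$, and put $\iota(\xi)=(\hat b_i(\xi))_i$ and $\iota'(\xi)=(\hat b'_i(\xi))_i$. These are continuous curves in a countable product of closed unit discs. We will show that near $0$ one is a linear reparametrization of the other.

\paragraph{Step 1: the curves are injective on $\R\setminus\{0\}$.}
Fix $\varepsilon>0$. Take smooth $\chi,\chi_1:\R\to[0,1]$ such that $\chi$ is supported in $(-\varepsilon,\varepsilon)$, $\chi_1$ is supported in $\{\chi=1\}$, and $\chi_1(0)=1$. Then
\[
(1-\chi)\phi^n=(1-\chi)\big((1-\chi_1)\phi\big)^n,\qquad \sup\,(1-\chi_1)\phi<1 .
\]
By the spectral radius formula, $(1-\chi)\phi^n$ is the transform of a measure with exponentially small norm. The numbers $c_n=\int\chi\phi^n$ satisfy $c_n^{1/n}\to1$, and the probability densities $\chi\phi^n/c_n$ concentrate at $0$. So \eqref{cauchy} gives
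\[
c_n^{-1}\,\widehat{(\mu^{2n})_+}(\xi)\longrightarrow-\frac1{2\pi i\,\xi},\qquad|\xi|>\varepsilon .
\]
Hence $\iota$ is injective on $\{|\xi|>\varepsilon\}$ for every $\varepsilon$. The same holds for $\iota'$.

\paragraph{Step 2: localization.}
We claim that, for $(b,b')\in\B$ and every continuous $F$ with compact support in $(0,1)$,
\begin{equation}\label{local}
\int F(\phi(\xi))\,\hat b(\xi)\,\frac{\dd\xi}{\xi}=\int F(\phi'(\xi))\,\hat b'(\xi)\,\frac{\dd\xi}{\xi}.
\end{equation}
By \eqref{mass} and the Neumann series,
\begin{equation}\label{resolvent}
\big(b*(z\delta-\mu^2)^{-1}\big)(0,\infty)=\big(b'*(z\delta-\mu'^{\,2})^{-1}\big)(0,\infty)
\end{equation}
for $|z|>1$. By analytic continuation this holds for all $z\notin[0,1]$.

Let $I\subset(0,1)$ be a compact interval whose interior contains the support of $F$. The set $C=\phi^{-1}(I)\cup\phi'^{-1}(I)$ is compact and does not contain $0$. Take new real smooth functions $\chi,\chi_1$, compactly supported in $\R\setminus\{0\}$, with $\chi_1=1$ on $C$ and $\chi=1$ on the support of $\chi_1$. For $z\in I$, the function $z-\phi-i\chi_1$ has no zero on $\R\cup\{\infty\}$. Therefore
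\[
\frac{1-\chi}{z-\phi}=\frac{1-\chi}{z-\phi-i\chi_1}
\]
extends analytically in $z$ to a neighborhood of $I$, as an element of the Banach algebra. The same holds for $\phi'$.

Split both sides of \eqref{resolvent} according to $1=\chi+(1-\chi)$, and use \eqref{cauchy} at $\xi=0$ for the first part. It follows that
\[
\int\frac{\chi(\xi)\,\hat b(\xi)}{z-\phi(\xi)}\,\frac{\dd\xi}{\xi}-\int\frac{\chi(\xi)\,\hat b'(\xi)}{z-\phi'(\xi)}\,\frac{\dd\xi}{\xi}
\]
extends analytically across $I$. This is the Stieltjes transform of a finite complex measure on $[0,1]$. By Stieltjes inversion, that measure vanishes in the interior of $I$. This proves \eqref{local}.

\paragraph{Step 3: comparison of the curves.}
The algebra $\B$ is closed under the reflection $\nu\mapsto\check\nu$. Indeed $\check\mu=\mu$, $\check\mu'=\mu'$, and for absolutely continuous $\nu$ the reflection of $\nu_+$ is $\check\nu-(\check\nu)_+$. Reflection conjugates the transform. So \eqref{local} holds for every polynomial in the coordinates of the curves and their conjugates.

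By the Stone--Weierstrass theorem, the image of $F(\phi)\,\dd\xi/\xi$ under $\iota$ equals the image of $F(\phi')\,\dd\xi/\xi$ under $\iota'$. By Step 1 there is no cancellation in these images. Taking $F\ge0$ and comparing positive parts, we may restrict both measures to $\xi>0$.

Let $\Omega=\{\xi>0:\phi(\xi)>0\}$, and define $\Omega'$ likewise. Comparing supports, and recalling that $\phi$ is a coordinate of $\iota$, we find $\iota(\Omega)=\iota'(\Omega')$. The map $v=\iota'^{-1}\circ\iota$ is a bijection from $\Omega$ to $\Omega'$ that preserves $\dd\xi/\xi$ and satisfies $\phi'\circ v=\phi$. It is continuous, because $\iota'$ is a homeomorphism on each compact set $\{\xi>0:\phi'(\xi)\in I\}$.

On an interval $(0,\xi_0)\subset\Omega$ we must therefore have $v(\xi)=c\xi$ or $v(\xi)=c/\xi$, with $c>0$. The second form is impossible, since $\phi'(v(\xi))\to1$ as $\xi\downarrow0$. Thus $\widehat{\mu_+}(\xi)=\widehat{\mu'_+}(c\xi)$ on $(0,\xi_0)$. Both sides are analytic in the upper half-plane and continuous on its closure, so they agree everywhere. By symmetry, $S_1\eqd cS'_1$. \qed

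\subsection{Monotone tails}

If $\E S_1^+<\infty$, Corollary~\ref{cor:mean} applies. So assume that $\E S_1^+=\infty$. Enlarging $K$, we may suppose that $K>0$ and that the two densities are bounded on $[K,\infty)$. Extend them by constants to nonincreasing functions $p$ and $p'$ on $[0,\infty)$.

Let $g$ be $\mu_-$ normalized, and let $-Z_n$ have law $g^n$. Then
\[
(g^n*\mu_+)_+=q_n(x)\,\dd x+\eta_n,\qquad q_n(x)=\E\,p(x+Z_n).
\]
Here $\eta_n$ is carried by $[0,K]$, and its norm is at most a constant times $\Pb(Z_n\le K)$. This bound is exponentially small in $n$. The same decomposition holds for the second walk, and the two measures form a pair in $\B$.

The sequence $C_n=q_n(0)+q'_n(0)$ is positive and nonincreasing. For every $L>0$,
\[
C_n\ge\Pb(Z_1\le L)^n\,p(nL),\qquad\limsup_{n\to\infty}p(nL)^{1/n}=1,
\]
the latter because $p$ is monotone and $\int xp(x)\,\dd x=\infty$. Letting $L\to\infty$ gives $\limsup C_n^{1/n}=1$.

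So for each $k\ge1$ the sequence $n\mapsto C_ne^{n/k^2}$ is unbounded. Choose $n_k\ge k$ such that it attains a running maximum at $n_k+k$. Then
\begin{equation}\label{record}
C_{n_k+k}\ge e^{-1/k}\,C_{n_k},\qquad C_{n_k}\ge C_0\,e^{-2n_k/k^2}.
\end{equation}
Define
\[
G_k=C_{n_k}^{-1}\,(g^{n_k}*\mu_+)_+,\qquad w_k=q_{n_k}/C_{n_k},
\]
and define $G'_k$ and $w'_k$ with the same constant $C_{n_k}$. By the second bound in \eqref{record}, $\|G_k-w_k\,\dd x\|\to0$, and likewise for $G'_k$. By Lemma~\ref{lem:adm}(ii), for any $\Lambda$ both measures are $\Lambda$-admissible once $k$ is large.

We have $q_{n+k}(0)=\E q_n(Z_k)$. So the first bound in \eqref{record} gives
\[
\E\big[w_k(0)-w_k(Z_k)\big]+\E\big[w'_k(0)-w'_k(Z'_k)\big]\le1/k .
\]
Both terms are nonnegative, and $Z_k,Z'_k\to\infty$ in probability. Hence $w_k(0)-w_k(x)\to0$ for every $x$, and likewise for $w'_k$. Along a subsequence, $w_k$ and $w'_k$ therefore converge locally uniformly to constants $\beta,\beta'\ge0$ with $\beta+\beta'=1$.

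Identity \eqref{test}, with $H=(0,\infty)$, requires no moment condition. It gives \eqref{powers} for $(G_k,G_k')\in\B$. Lemma~\ref{lem:ruler}, with $\sigma=\beta\,\dd x$ and $\sigma'=\beta'\,\dd x$, now yields
\[
\E\big[e^{\lambda\beta S_r};S_r\le0\big]=\E\big[e^{\lambda\beta'S'_r};S'_r\le0\big],\qquad\lambda>0,\ r\ge1 .
\]
If one of $\beta,\beta'$ were zero, exactly one side would be constant in $\lambda$. So both are positive, and Kwa\'snicki's theorem gives $\beta S_1\eqd\beta'S'_1$. \qed

\section{Proof of Theorem \ref{thm:path}}\label{sec:path}

\paragraph{Step 1: expected maxima can be observed.}
Let $J$ be a finite set of nonnegative integers containing $0$, and put $M_J=\max_{j\in J}S_j$. We claim that for every $x$, almost surely,
\begin{equation}\label{ratio}
\frac{\#\{k\le n:\ x+S_k\le0<x+\max_{j\in J}S_{k+j}\}}{\#\{k\le n:\ x+S_k\le0<x+S_{k+1}\}}\longrightarrow\frac{\E M_J}{\E S_1^+}.
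\end{equation}
The walk is recurrent and non-arithmetic. When its starting point is distributed according to Lebesgue measure, the shift on paths is therefore measure preserving, conservative and ergodic, and Hopf's ratio ergodic theorem applies \cite{HR}. That is, the ratio of the ergodic sums of two nonnegative integrable functions converges almost everywhere to the ratio of their integrals, provided the second integral is positive.

For real $\varepsilon$, let $F_J^\varepsilon$ be the indicator of the set of paths $(s_n)$ with $s_0\le\varepsilon$ and $\max_{j\in J}s_j>-\varepsilon$. Its integral is $\E(M_J+2\varepsilon)^+$. Given a small $\varepsilon>0$, choose $y$ with $|y-x|<\varepsilon$ such that the ratio theorem holds almost surely from $y$ for the four functions $F_J^{\pm\varepsilon}$ and $F_{\{0,1\}}^{\pm\varepsilon}$. For every shift of the path,
\[
F_J^{-\varepsilon}(y+S)\le F_J^0(x+S)\le F_J^{\varepsilon}(y+S).
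\]
Use these bounds in the numerator and the denominator, and let $\varepsilon\downarrow0$. This proves \eqref{ratio}.

The left side of \eqref{ratio} is a function of the observed sequence. As the two laws are not mutually singular, the limits agree for all $J$. Rescale $S'$ so that $\E S_1^+=\E(S_1')^+$. Then $\E M_J=\E M'_J$ for all $J$.

For $R=\Pi_+$, the words are precisely the laws of the variables $M_J$. Since the walks are centered, the two members of any pair in $\M$ give the same integral to each of the functions $1$, $x$ and $x^+$, and hence to $x^-$. Also, $\M$ and $\overline\M$ are closed under $\Pi_-$, because $\Pi_-\nu=\nu-\Pi_+\nu+\nu(\R)\delta$. These properties are unchanged if both walks are reflected.

Fix $r\ge1$, and put $\rho(\dd z)=\Pb(S_r^->z)\,\dd z$. For $b$ carried by $[0,\infty)$,
\[
\int x^-\,(b*\Pi_-\mu^r)(\dd x)=\int\E(S_r^--y)^+\,b(\dd y)=\int b[0,z]\,\rho(\dd z).
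\]
The middle integrand is bounded and continuous on $[0,\infty)$. Approximating $b=\Pi_+b$ in total variation, we obtain
\begin{equation}\label{test2}
\int b[0,z]\,\rho(\dd z)=\int b'[0,z]\,\rho'(\dd z)\qquad\text{for all }(b,b')\in\overline\M\text{ carried by }[0,\infty).
\end{equation}

\paragraph{Step 2: overshoots.}
Let $f=\sum_{n\ge1}2^{-n}\Pi_+\mu^n$ and $g=\Pi_-\mu$. As in Section~\ref{sec:mean}, $f$ and $f'$ are non-arithmetic. By Step 1 they have the same finite mean $m$.

Fix $n$, and put $\nu_k=f^k*g^n$ and $p_k=\nu_k(-\infty,0)$. The sum $V_n=\sum_{k\ge0}p_k$ is finite, since the renewal function of $f$ grows linearly and $g$ has a finite mean. We have
\[
\Pi_+(f*\Pi_-\nu_k)-f=\big(f*\nu_k|_{(-\infty,0)}\big)\big|_{[0,\infty)}+p_{k+1}\,\delta-p_k\,f .
\]
Sum over $k\ge0$ and add $\delta$. The result is $o_n+V_n(\delta-f)$, where $o_n$ is the law of the first position in $[0,\infty)$ of the $f$-walk started from $g^n$. Subtracting $V'_n$ times the pair $(\delta-f,\delta-f')$, we find
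\begin{equation}\label{pair}
\big(o_n+(V_n-V'_n)(\delta-f),\ o'_n\big)\in\overline\M .
\end{equation}
Insert this pair in \eqref{test2}. The terms with $o_n$ and $o'_n$ converge by the renewal theorem, and $\int(\delta-f)[0,z]\,\rho(\dd z)>0$. So $m(V_n-V'_n)$ converges to some $c\in\R$, which does not depend on $r$. Interchanging the walks if necessary, we may assume $c\ge0$.

Convolve \eqref{pair} with $m\sum_{i=0}^{k-1}(f^i,f'^{\,i})$ and let $n\to\infty$. The weak limits are
\[
G_k=(\dd x+c\,\delta)*(\delta-f^k),\qquad G'_k=\dd x*(\delta-f'^{\,k}),
\]
where $\dd x$ is Lebesgue measure on $[0,\infty)$. The convolution powers converge weakly as well, so \eqref{test2} gives \eqref{powers}. By Lemmas~\ref{lem:adm}(i) and \ref{lem:ruler} and the first line of \eqref{table},
\[
\E\exp\Big(-\frac{\lambda S_r^-}{1+c\lambda}\Big)=\E\exp\big(-\lambda(S'_r)^-\big),\qquad\lambda>0 .
\]
In view of \eqref{Kc}, this is the second relation in \eqref{exchange}.

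\paragraph{Step 3: the positive parts.}
Apply Step 2 to the reflected walks. It gives a $\tilde c\ge0$ such that either
\begin{itemize}
\item[(a)] $S_r^+\eqd\mathsf K_{\tilde c}(S'_r)^+$ for all $r$, or
\item[(b)] $(S'_r)^+\eqd\mathsf K_{\tilde c}S_r^+$ for all $r$.
\end{itemize}
We need two facts about $\mathsf K_c$. First, by \eqref{Kc},
\[
\int_0^\infty\!\!\int_0^\infty e^{-sy-tz}\,\E\min(\mathsf K_cy,z)\,\dd y\,\dd z=\frac1{st\,(s+t+cst)} .
\]
This is symmetric in $s$ and $t$, so $\E\min(\mathsf K_cy,z)=\E\min(y,\mathsf K_cz)$.

Second, the kernels $\mathsf K_c$ form a semigroup, and for $c,y>0$ the variable $\mathsf K_cy$ has mean $y$ and support $[0,\infty)$. By Jensen's inequality, $c\mapsto\E\min(\mathsf K_cY,Z)$ is therefore strictly decreasing whenever $Y,Z\ge0$ are independent, integrable and not almost surely zero.

Take independent $Y\eqd S_1^+$ and $Z\eqd S_1^-$, and similarly $Y'$ and $Z'$, all four independent. Since $\min(Y,Z)=Z-(Z-Y)^+$, Step 1 gives $\E\min(Y,Z)=\E\min(Y',Z')$. Hence
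\[
\E\min(Y,Z)=\E\min(Y',\mathsf K_cZ)=\E\min(\mathsf K_cY',Z).
\]
In case (a), strict monotonicity forces $\tilde c=c$. In case (b) it forces $c+\tilde c=0$. Either way \eqref{exchange} holds.

Finally, if $c>0$, then \eqref{exchange} shows that each of the two walks has a positive or a negative part that is an Erlang mixture. If $c=0$, it shows that $\mu=\mu'$. \qed

\section{Proofs of the results on L\'evy processes}\label{sec:levy}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:levy}}]
Let $S_n$ be the value of $X(\cdot)$ at the $n$-th epoch of an independent Poisson process of rate $1$, and define $S'_n$ likewise. If $\mu_t$ is the law of $X(t)$, then
\begin{equation}\label{poisson}
\mu^n=\int_0^\infty\frac{t^{n-1}e^{-t}}{(n-1)!}\,\mu_t\,\dd t .
\end{equation}
The step law $\mu$ has characteristic function $1/(1+\Psi)$, where $\Psi$ is the characteristic exponent of $X(\cdot)$. So $\mu$ determines the law of $X(\cdot)$. It charges both open half-lines, and it is carried by $d\Z$ exactly when $X(\cdot)$ is. If $\E X(1)^+<\infty$, the L\'evy--It\^o decomposition gives $\E X(t)^+\le C(1+t)$, and hence $\E S_1^+<\infty$. The same holds for negative parts.

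At each Poisson epoch, $1_{\{S_n\le0\}}$ is almost surely the derivative of $\alpha(\cdot)$. So the sign sequence of $S$ is obtained from $\alpha(\cdot)$ by a Markov kernel that does not depend on the process or on its starting point.

(i) If $\alpha\eqd\alpha'$, then Theorem~\ref{thm:mean} applies to $S$ and $S'$. If $\mu=\mu'$ after rescaling, then $X\eqd X'$. If $(\mu,\mu')$ is linked, then so is $(\mu^n,\mu'^{\,n})$ for every $n$. By \eqref{poisson} and uniqueness of Laplace transforms, $(\mu_t,\mu'_t)$ is linked for almost every $t$. Every $t>0$ is a sum of two such times, so Lemma~\ref{lem:stages} extends this to all $t$.

Conversely, if all pairs $(\mu_t,\mu'_t)$ are linked, Lemma~\ref{lem:stages} shows that the indicator processes in \eqref{alpha} have the same finite-dimensional laws. The joint moments of $\alpha(\cdot)$ and $\alpha'(\cdot)$ then agree, so $\alpha\eqd\alpha'$.

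(ii) Here we sample at the integers. Almost surely $X(\cdot)$ is continuous and nonzero at each positive integer $n$, so $1_{\{X(n)\le0\}}$ is the derivative of $\alpha(\cdot)$ at $n$. Theorem~\ref{thm:heavy} applies to $(X(n))_n$ and $(X'(n))_n$.

(iii) A Markov kernel cannot turn two laws that are not mutually singular into mutually singular ones. So Theorem~\ref{thm:path} applies to the Poisson-sampled walks. By \eqref{poisson}, the relations \eqref{exchange} carry over to almost every $t$, and by continuity in law to every $t$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:stages}}]
The statements on restrictions and masses are immediate from \eqref{linked}. Every linked pair is a mixture of the pairs of laws of
\[
(kd,\ T_k)\quad(k\ge1)\qquad\text{and}\qquad(-d\,N(z),\ -z)\quad(z\in\Gamma_{d'},\ z\ge0).
\]
So it is enough to convolve two such pairs. Two pairs of the same kind give a pair of that kind, because $T$ and $N$ have stationary independent increments.

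Two pairs of different kinds give the laws of $d(k-N(z))$ and $T_k-z$. Realize both with one sequence of stages, so that $\{N(z)<k\}=\{T_k>z\}$. Given $N(z)=j<k$, lack of memory shows that $T_k-z$ has the law of $T_{k-j}$. Given $T_k=t\le z$, the variable $N(z)-k$ has the law of $N(z-t)$. These two statements are \eqref{linked}.

The probability of any finite pattern of signs is the mass of a measure built by convolutions and restrictions. This gives the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:adm}}]
Write $\tilde\nu(s)=\int e^{-sx}\nu(\dd x)$. Let $G$ be the measure in question, and fix $\lambda\in(0,\Lambda]$. In both parts we find laws $a$ and $h$ on $[0,\infty)$ and a signed measure $\theta$ with $\|\theta\|\le\frac13$ such that
\begin{equation}\label{factor}
(\delta-a)*(\delta+\lambda G)=(\delta+\theta)*(\delta-a*h).
\end{equation}
Moreover, $a$ will satisfy $|\tilde a(s)|<1$ for ${\rm Re}\,s\ge0$, except at $s=0$ or, in the lattice case, at the points with $e^{-sd}=1$.

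We first show that this suffices. By \eqref{factor}, $1+\lambda\tilde G$ does not vanish at the non-exceptional points. At the exceptional points it equals $1+\lambda G(\R)$, which is positive. In the lattice case, Wiener's lemma for power series shows that $\delta+\lambda G$ has a finite inverse.

In the non-lattice case, $\delta+\lambda G$ is the sum of an integrable function and a measure that is invertible by a Neumann series, namely $(1+\lambda c)\delta-\lambda c\,h$ in (i) and $\delta+\lambda\eta$ in (ii). Convolving with the inverse of that measure leaves $\delta+\kappa$ with $\kappa\in L^1(0,\infty)$ and $1+\tilde\kappa\ne0$ on ${\rm Re}\,s\ge0$. Such a measure has a finite inverse, by the Paley--Wiener theorem \cite[Ch.~2, Thm.~4.1]{GLS}.

By \eqref{factor}, the inverse is
\[
(\delta+\theta)^{-1}*A,\qquad A=(\delta-a)*\sum_{j\ge0}(a*h)^j .
\]
Consider the alternating renewal process whose sojourns in its first and second state are independent, with laws $a$ and $h$. Then $A[0,z]$ is the probability that it is in its first state at time $z$. So $0\le A[0,z]\le1$. Since $\|(\delta+\theta)^{-1}\|\le2$, the required bound follows.

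(i) By \eqref{table}, $u_\lambda$ is the tail of a law $a$, so that $(\delta+\lambda\sigma)^{-1}=\delta-a$. This law is geometric, or exponential with a possible atom at $0$, and it has the stated property. As $(\delta-a)*\lambda\sigma=a$, identity \eqref{factor} holds with $\theta=0$.

(ii) Choose $\varepsilon$ such that $\Lambda\varepsilon\,e^{2\Lambda K}(1+2\Lambda K)\le\frac13$, and put $\theta=\lambda\eta$. If $w$ vanishes on $(0,\infty)$, the Neumann series proves the claim. Otherwise put $\ell=\lambda w(0+)\in(0,\Lambda]$, and let $h$ be the law with tail $w(x+)/w(0+)$. Then
\[
1+\lambda\tilde G(s)=1+\tilde\theta(s)+\ell\,\frac{1-\tilde h(s)}{s},
\]
and \eqref{factor} holds with
\[
\tilde a(s)=\frac{\ell}{\ell+s\,(1+\tilde\theta(s))}.
\]
It remains to show that this is the transform of a probability density.

For $0\le\gamma\le2\Lambda$ we have $|\tilde\theta(-\gamma)|\le\frac13$. So there is a $\gamma\in[\ell/2,2\ell]$ with $\gamma\,(1+\tilde\theta(-\gamma))=\ell$. For this $\gamma$,
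\[
\ell+s\,(1+\tilde\theta(s))=(s+\gamma)(1+\tilde\kappa(s)),\qquad
\kappa(\dd x)=\theta(\dd x)+\gamma\int_{(x,K]}e^{\gamma(y-x)}\,\theta(\dd y)\,\dd x .
\]
In the submultiplicative norm $\int e^{\gamma x}|\nu|(\dd x)$, the measure $\kappa$ has norm at most $\|\theta\|e^{\gamma K}(1+\gamma K)\le\frac13$. Hence $(\delta+\kappa)^{-1}=\delta+\kappa_1$, where $\kappa_1$ has norm at most $\frac12$. It follows that $\tilde a$ is the transform of
\[
\ell\,e^{-\gamma t}\Big(1+\int_{[0,t]}e^{\gamma x}\,\kappa_1(\dd x)\Big),\qquad t\ge0 .
\]
This function is positive and integrable, and its integral is $\tilde a(0)=1$.
\end{proof}

\end{document}
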